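\documentclass[a4paper,12pt]{article}
\usepackage[margin=20mm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\sumi}{\sum_{i=1}^n}
\newcommand{\GAJ}{\widehat G^{AJ}}
\newcommand{\GRB}{\widehat G^{RB}}
\newcommand{\GZS}{\widehat G^{GZS}}

\title{\bf Rao--Blackwellizing the Aalen--Johansen Estimator\\ with the Prevalent Cases of a Biobank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Biobanks record the onset ages of prevalent cases, which the Aalen--Johansen (AJ) estimator of cumulative incidence discards. Gorfine, Zucker and Shoham (GZS) proposed an estimator that uses them. We ask whether it matters \emph{which} cases are prevalent. If the entry age is quasi-independent of the rest of a subject's record, it does not: the unlinked entry ages and records are complete and sufficient. Averaging AJ over all admissible relinkings then minimizes every convex risk among estimators with the mean of AJ, at every sample size. Without censoring, and if no onset precedes the first entry, this average is exactly the GZS estimator. We then allow any dependence between entry and censoring ages, assuming that they are jointly independent of the life history, that delayed entry ages are continuous, and that at-risk probabilities are bounded away from zero. In this setting a closed-form, bandwidth-free version of the average never has a larger asymptotic variance than AJ. The GZS estimator, completed at the maximal age, has this guarantee if and only if the probability that the follow-up window covers an age is nondecreasing in age. When that probability is unimodal, a variant of our estimator is at least as efficient as both.
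\end{abstract}

{\bf Keywords:} Complete sufficiency, Cumulative incidence, Illness-death model, Left truncation, Restricted permutations.

\section{Introduction}

We study the estimation of disease incidence in the illness-death model. Let $T_1>0$ be the age at diagnosis and $T_2>0$ the age at death, with $T_1\le T_2$ for those who contract the disease and $T_1=\infty$ for the others. A biobank recruits living people aged between $c_L$ and $c_U$, records any earlier diagnosis with its date, and follows them until death or censoring. All population probabilities below are conditional on $T_2>c_L$. The target is the cumulative incidence function (CIF)
$$
G(t)=\Pr(T_1\le t),\qquad t\in[0,\tau].
$$
A case is \emph{prevalent} if it was diagnosed before recruitment and \emph{incident} otherwise.

The standard method is the AJ estimator with risk sets adjusted for delayed entry \citep{AJ78,ASB10}, which ignores the prevalent cases. \citet{PF06} pointed out the resulting loss of efficiency and proposed estimators that avoid it. \citet{CT06} and \citet{VMG17} included prevalent cases by inverse-probability weighting. \citet{GZS} gave each case who died during the study the Kaplan--Meier mass of its age at death. They expected this to be more efficient than AJ, and in their simulations it usually was. Their estimator breaks down when survival after diagnosis is long. \citet{ZG26} therefore weighted all cases, living or dead, using a kernel estimate of survival given the onset age, and proved pointwise asymptotic normality. As far as we know, the evidence that these estimators improve on AJ is numerical, and none has been shown never to lose to it.

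All of this work treats the division of the cases into prevalent and incident as part of the data. We ask whether that division carries any information. Suppose that one participant entered at 45 and another at 60, and that both were followed beyond 60. If the second was diagnosed at 52, she is a prevalent case. Had the two entry ages been exchanged she would be an incident case, and under the sampling model of GZS the two data sets are equally likely. AJ gives them different answers, so it can be improved by averaging. This observation leads to four results.

\begin{enumerate}
\item Under quasi-independent entry, the average of AJ over all admissible reassignments of entry ages has the smallest convex risk among all estimators with the same mean as AJ, for every $n$ (Theorem~\ref{th:rb}).
\item Without censoring, and if no onset precedes the first entry, this average \emph{is} the GZS estimator. Both estimators are conditional probabilities that the earliest entrant is a case. If that subject enters at $c_L$ and entry is quasi-independent, the GZS estimator is the minimum variance unbiased estimator of $G(t)$ (Theorem~\ref{th:id}).
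\item In a real biobank the censoring age is nearly a function of the entry age, so quasi-independence fails. Nevertheless, under independent follow-up windows and the positivity and continuity conditions A.1--A.3 below, a closed-form version of the average converges to a Gaussian process whose variance is that of AJ minus an explicit square (Theorem~\ref{th:as}).
\item Under the same conditions we find the exact worst-case variance ratio of the GZS estimator, completed at age $\tau$, to AJ. For designs with unimodal coverage of the age axis we give an estimator that is at least as efficient as both, whatever the law of $(T_1,T_2)$ (Theorem~\ref{th:piv}).
\end{enumerate}

Several ingredients are classical. The uniform law on admissible permutations underlies rank inference and tests for truncated data \citep{BCY83,Tsai90,EP92,EP99}. Exchanges within pairs underlie the pairwise likelihoods of \citet{Wu18} and of \citet{KG23}, the latter designed for prevalent cases in Cox regression. Our weights come from the estimator of \citet{LB71}, read in reverse time as in \citet{KG90}; see \citet{Ges11} for weighted forms of AJ. The optimality argument follows \citet{Hal46} and \citet{LS50}. What we believe to be new is the use of the permutation law to improve an estimator, the identity between AJ and GZS, and the dominance theorems.

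\section{CIF Estimators}

Subject $i$ has entry age $R_i$ and censoring age $C_i$. Put $V_{1i}=\min(T_{1i},T_{2i},C_i)$, $V_{2i}=T_{2i}\wedge C_i$, $\delta_{1i}=I(T_{1i}\le V_{2i})$ and $\delta_{2i}=I(T_{2i}\le C_i)$. We call $X_i=(V_{1i},\delta_{1i},V_{2i},\delta_{2i})$ the \emph{record}. We observe $(R_i,X_i)$, $i=1,\dots,n$, with $R_i<V_{2i}$.

A subject recruited at age $c_L$ is an unselected member of the population whose history is known from birth, so we recode the entry age $c_L$ as $0$. With this convention AJ estimates $G$ at all ages, and it is the usual AJ estimator if no onset occurs by age $c_L$. To obtain the usual AJ estimand in general, discard the subjects with $T_1\le c_L$ and apply everything below to the remaining population.

\subsection{The Aalen--Johansen and GZS Estimators}

Let $Y_j(s)=\sum_i I(R_i<s\le V_{ji})$, $j=1,2$. Let $\widehat S^*$ and $\widehat S_2$ be the Kaplan--Meier estimators for $T_1\wedge T_2$ and $T_2$ based on these risk sets, with $0/0=0$. Then
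\begin{align*}
\GAJ(t)&=\sumi I(R_i<V_{1i})\,\delta_{1i}I(V_{1i}\le t)\,\frac{\widehat S^*(V_{1i}-)}{Y_1(V_{1i})},\\
\GZS(t)&=\sumi \delta_{2i}\,\delta_{1i}I(V_{1i}\le t)\,\frac{\widehat S_2(V_{2i}-)}{Y_2(V_{2i})}.
\end{align*}

\subsection{The Rao--Blackwellized Estimator}

In this subsection we condition on the entry ages and write them in order as $r_1\le\dots\le r_n$. Quasi-independent entry means the following.
\begin{enumerate}
\item[(Q)] Given the entry ages, the records are independent, and $X_i$ has law $Q(\,\cdot\mid V_2>R_i)$ for an unknown law $Q$.
\end{enumerate}
This holds if $R$, $C$ and $(T_1,T_2)$ are independent apart from the sampling condition, which is the product form used by GZS. It places no restriction on the relation between censoring and the life history. Let $\cQ$ be either the class of all laws of a record with $Q(V_2>r_n)>0$, or the subclass without censoring.

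Let $\cU$ denote the \emph{unlinked data}, namely the entry ages together with the unordered collection of records. A \emph{linkage} is a permutation $\pi$ that assigns record $\pi(k)$ to entry age $r_k$, subject to $r_k<V_{2,\pi(k)}$ for all $k$. Each linkage yields a data set with its own division into prevalent and incident cases. Define
$$
\GRB=\text{the average of $\GAJ$ over all linkages.}
$$
It is easy to draw a uniform linkage. For $k=n,n-1,\dots,1$, choose $\pi(k)$ uniformly among the unassigned records with $V_2>r_k$. There are always
$$
y_k=\#\{i:V_{2i}>r_k\}-(n-k)
$$
of them. For an untied $r_k$, this is the number of subjects under observation just after that entry. Let $\widehat G^{(J)}$ be the average of $\GAJ$ over $J$ independent draws.

\begin{theorem}\label{th:rb}
Assume (Q), with any $n$ and any entry ages.
\begin{enumerate}
\item[(a)] The unlinked data are sufficient and complete for $Q\in\cQ$, and $\GRB=\E(\GAJ\mid\cU)$.
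\item[(b)] The estimators $\GRB$ and $\widehat G^{(J)}$ have the same mean as $\GAJ$, and no larger risk under any nonnegative convex loss. Moreover,
$$
\Var\,\widehat G^{(J)}(t)=\Var\,\GRB(t)+J^{-1}\{\Var\,\GAJ(t)-\Var\,\GRB(t)\}.
$$
\item[(c)] Among all estimators whose mean equals that of $\GAJ(t)$ for every $Q\in\cQ$, the estimator $\GRB(t)$ has the smallest risk, for every $Q\in\cQ$ and every nonnegative convex loss.
\end{enumerate}
\end{theorem}

AJ is a product of ratios whose risk sets all change with the linkage. Its average can nevertheless be computed exactly up to the first disease-free censoring age.

\begin{theorem}\label{th:id}
Suppose that $r_1<V_{1i}$ for all $i$, as is the case when $r_1=0$.
\begin{enumerate}
\item[(a)] If nobody is censored disease-free before age $t$, then
$$
\GRB(t)=\sumi p_i\,\delta_{1i}I(V_{1i}\le t),\qquad p_i=\prod_{k\ge2:\ r_k<V_{2i}}\Big(1-\frac1{y_k}\Big).
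$$
\item[(b)] If nobody is censored, then $\GRB(t)=\GZS(t)$ for all $t$.
\item[(c)] Suppose that $r_1=0$ and that (Q) holds with $Q$ the population law of the uncensored record. Then $\GAJ(t)$ and $\GZS(t)$ are unbiased for $G(t)$. Among all estimators unbiased for every such law, $\GZS(t)$ has the smallest risk under every nonnegative convex loss.
\end{enumerate}
\end{theorem}

Parts (a) and (b) are algebraic identities, and they allow ties. So in the uncensored setting of Theorem~\ref{th:id}, the expectation of GZS is correct at every sample size.

Assumption (Q) fails when follow-up has a fixed length. In that case the censoring ages are known for everyone, and an exact guarantee remains if only decedents are relinked.

\begin{proposition}\label{pr:swap}
Suppose that the windows $(R_i,C_i]$ are observed and that, given the windows, the pairs $(T_{1i},T_{2i})$ are independent with laws $\Pr(\,\cdot\mid T_2>R_i)$. Go through any finite list of pairs of subjects, chosen independently of the records. Exchange the two current records of a pair whenever both are deaths and both death ages lie in both windows. The average of $\GAJ$ over the successive data sets has the same mean as $\GAJ$, and no larger risk under any nonnegative convex loss.
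\end{proposition}

The proofs of these three results are in Appendix 1.

\subsection{A Closed-Form Estimator for General Follow-Up}

From now on ages are capped at $\tau$. We replace $T_2$ and $C$ by $T_2\wedge\tau$ and $C\wedge\tau$, and set $T_1=\infty$ if $T_1>\tau$. Subjects followed up to $\tau$ thus count as deaths at $\tau$. The resulting $\GZS$ is called the \emph{completed} GZS estimator. Without this completion it would omit the cases who outlive $\tau$ and would not estimate $G$.

It is convenient to treat AJ and GZS together. For $b\in[0,\tau]$ define the \emph{counting age}
$$
\sigma=\sigma_b=T_2\wedge(T_1\vee b).
$$
A case diagnosed before age $b$ is counted when it dies or reaches age $b$, and a later case is counted at diagnosis. The quantities $Z=\sigma\wedge C=V_2\wedge(V_1\vee b)$ and $\epsilon=I(\sigma\le C)=\max\{\delta_2,\delta_1I(b\le V_2)\}$ are functions of the record. The indicator $\xi_t=I(T_1\le t)$ equals $\delta_1I(V_1\le t)$ when $\epsilon=1$. For weights $\omega_i(s)$ put
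\begin{gather*}
Y(s)=\frac1n\sumi\omega_i(s)I(Z_i\ge s),\\
N(ds)=\frac1n\sumi\omega_i(s)\epsilon_iI(Z_i\in ds),\qquad
N_t(ds)=\frac1n\sumi\omega_i(s)\epsilon_i\xi_{ti}I(Z_i\in ds),
\end{gather*}
and form the product-limit estimator
\begin{equation}\label{eq:pl}
\widehat G^{\omega}(t)=\int_{(0,\tau]}\widehat S(s-)\frac{N_t(ds)}{Y(s)},\qquad
\widehat S(s)=\prod_{u\le s}\Big\{1-\frac{N(\{u\})}{Y(u)}\Big\}.
\end{equation}
Let $\widehat G_b$ be this estimator with $\omega_i(s)=I(R_i<s)$. Then $\widehat G_0=\GAJ$, and $\widehat G_\tau$ is the completed GZS estimator. Recodings of an illness-death history as a competing-risks outcome are familiar \citep{ABGL14}, and we claim no novelty for $\widehat G_b$ itself.

The proposed closed-form estimator $\widetilde G_b$ replaces $I(R_i<s)$ by its average over linkages,
\begin{equation}\label{eq:w}
\omega_i(s)=\prod_{k:\ s\le r_k<V_{2i}}\Big(1-\frac1{y_k}\Big),\qquad 0<s\le V_{2i}.
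\end{equation}
Put $\widehat L(v)=\prod_{k:r_k\ge v}(1-1/y_k)$. If $\widehat L(0+)>0$, the weight \eqref{eq:w} equals $\widehat L(s)/\widehat L(V_{2i})$, and the factor $\widehat L(s)$ cancels in \eqref{eq:pl}. So $\widetilde G_0$ is the ordinary AJ estimator with everyone followed from birth and with case weights $1/\widehat L(V_{2i})$. It uses all cases, prevalent or incident, living or dead, and it involves no smoothing.

Below, $\Pr$, $\E$ and $\Var$ refer to the population, $P$ is the law of a sampled subject, and $\Pn$ is the empirical law. Put $a=\Pr(R<T_2)$ and define the \emph{coverage function}
$$
\kappa(u)=\Pr(R<u\le C)/a .
$$
We make the following assumptions.
\begin{enumerate}
\item[A.1] In the population, $(R,C)$ is independent of $(T_1,T_2)$ and $0\le R<C\le\tau$. The sample is i.i.d.\ from the subjects with $R<T_2$. The dependence between $R$ and $C$ is arbitrary.
\item[A.2] The function $\kappa$ is bounded away from zero on $(0,\tau]$, and $R$ has no atom other than $0$.
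\item[A.3] $\Pr(T_1=\infty,\,T_2=\tau)>0$.
\end{enumerate}
Assumption A.2 requires a positive fraction of the subjects to enter at $c_L$. If the entry age is continuous, one chooses a landmark $c$ slightly above $c_L$, drops the subjects with $V_2\le c$, and recodes $R\le c$ as $0$. The target is then conditional on $T_2>c$. Some condition at the lower end is needed even for the product-limit estimator of $T_2$ \citep{Woo85,SW08}.

On $(0,\tau)$ define the measure $\rho(du)=\Pr(R\in du)/\Pr(R<u\le C)$, and put $L(v)=\exp\{-\rho((v,\tau))\}$. With $b$ suppressed in the notation, let $\mu_t(s)=\E(\xi_t\mid\sigma>s)$ for $s<\tau$, $\mu_t(\tau)=\mu_t(\tau-)$, and
\begin{gather*}
M_t(s)=\xi_tI(\sigma\le s)+\mu_t(s)I(\sigma>s),\qquad A_t(s)=\Var\,M_t(s),\\
m_t(u)=\int_{(0,u]}\frac{L}{\kappa}\,dM_t,\qquad
\bar m_t(u)=\E\{m_t(u)\mid T_2>u\},\qquad
e_t(u)=\frac{m_t(u)-\bar m_t(u)}{L(u)}.
\end{gather*}

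\begin{theorem}\label{th:as}
Assume A.1--A.3 and fix $b\in[0,\tau]$.
\begin{enumerate}
\item[(a)] Uniformly in $t\in[0,\tau]$, we have $\widehat G_b(t)-G(t)=\Pn\varphi_t+o_p(n^{-1/2})$ and $\widetilde G_b(t)-G(t)=\Pn\psi_t+o_p(n^{-1/2})$, where
$$
\varphi_t=\int_{(R,V_2]}\frac{dM_t}{\kappa},\qquad
\psi_t=\varphi_t+e_t(R)-\int_R^{V_2}e_t\,d\rho .
$$
Both $\sqrt n(\widehat G_b-G)$ and $\sqrt n(\widetilde G_b-G)$ converge weakly in $\ell^\infty[0,\tau]$ to mean-zero Gaussian processes.
\item[(b)] Their asymptotic variances are, respectively,
\begin{equation}\label{eq:gain}
v_b(t)=\int_{(0,\tau]}\frac{dA_t}{\kappa},\qquad
\tilde v_b(t)=v_b(t)-P\{e_t(R)^2\}.
\end{equation}
The difference of the two limiting covariance functions is positive semidefinite. The inequality $\tilde v_0(t)\le v_0(t)$ is strict if $P(T_1\le t<R)>0$.
\item[(c)] If (Q) holds as well, then $\GRB(t)-\widetilde G_0(t)=o_p(n^{-1/2})$ for each $t$.
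\end{enumerate}
\end{theorem}

The weights \eqref{eq:w} were derived from (Q), but parts (a) and (b) do not use (Q). They hold, for instance, when follow-up has a fixed length, so that most relinked data sets could not have occurred.

\subsection{Choice of the Counting Age}

Under censoring, the GZS estimator gains the prevalent cases who die and loses the incident cases who are censored. The next theorem gives the balance. For $u<\tau$ let
$$
\Gamma_t(u)=\Pr(T_2>u)\Var(\xi_t\mid T_2>u)-\Pr(T_1\wedge T_2>u)\Var(\xi_t\mid T_1\wedge T_2>u).
$$

\begin{theorem}\label{th:piv}
Assume A.1--A.3.
\begin{enumerate}
\item[(a)] We have $\Gamma_t\ge0$ and
$\displaystyle v_b(t)-v_0(t)=\int_{(0,b)}\Gamma_t(u)\,d\{1/\kappa(u+)\}$.
\item[(b)] Fix the population law of $(R,C)$. Over all laws of $(T_1,T_2)$ satisfying A.3 and all $t$ with $G(t)>0$,
$$
\sup\frac{v_\tau(t)}{v_0(t)}=\sup_{0<u\le u'\le\tau}\frac{\kappa(u)}{\kappa(u')}.
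$$
Hence the completed GZS estimator is always at least as efficient as AJ if and only if $\kappa$ is nondecreasing.
\item[(c)] If $\kappa$ is nondecreasing on $(0,b]$ and nonincreasing on $[b,\tau]$, then for every law of $(T_1,T_2)$ and every $t$,
$$
\tilde v_b(t)\le v_b(t)=\min_{b'}v_{b'}(t)\le\min\{v_0(t),v_\tau(t)\}.
$$
\end{enumerate}
\end{theorem}

The age $b$ in part (c) is determined by the design and is the same for all diseases. Theorems~\ref{th:as} and~\ref{th:piv} are proved in Appendix 2.

\section{Point-wise Confidence Intervals and Simultaneous Confidence Band}\label{sec:ci}

Take $\widehat S$, $Y$ and $N_t$ from \eqref{eq:pl} with weights $1/\widehat L(V_{2i})$, and put $\hat q(s)=\widehat S(s-)/Y(s)$. For $s<\tau$, estimate $\mu_t(s)$ by $\widehat S(s)^{-1}\int_{(s,\tau]}\hat q\,dN_t$. Let $\widehat M_{ti}$ be $M_{ti}$ with this estimate substituted, and put $\hat m_{ti}(u)=\int_{(0,u]}\hat q\,d\widehat M_{ti}$ for $u\le V_{2i}$. Let $\check m_t(u)$ be the mean of $\hat m_{tj}(u)$ over the subjects with $R_j\le u<V_{2j}$. The estimated influence function is
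$$
\hat\psi_{ti}=\frac{\hat m_{ti}(V_{2i})}{\widehat L(V_{2i})}
-\sum_{k:\,r_k>0}\frac{\check m_t(r_k)}{\widehat L(r_k)}
\Big\{I(R_i=r_k)-\frac{I(R_i\le r_k<V_{2i})}{y_k}\Big\}.
$$
Under A.1--A.3, $s^2(t)=n^{-1}\sum_i\hat\psi_{ti}^2$ is uniformly consistent for $\tilde v_b(t)$. This gives the interval $\widetilde G_b(t)\pm z_{1-\alpha/2}\,s(t)/\sqrt n$. Further, if $\zeta_1,\dots,\zeta_n$ are independent standard normal variables, then $n^{-1/2}\sum_i\zeta_i\hat\psi_{ti}$ converges weakly, given the data and in probability, to the limit of $\sqrt n(\widetilde G_b-G)$. Both facts are proved in Appendix 2. On an interval where $\tilde v_b$ is bounded away from zero, a band is then formed as in \citet{LFW94} and GZS, from simulated quantiles of $\sup_t|n^{-1/2}\sum_i\zeta_i\hat\psi_{ti}|/s(t)$.

\section{Efficiency Calculations}

The comparisons in this section are analytic. We report no simulation study or data analysis.

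\medskip\noindent{\it A biobank in steady state.}
Measure age from $c_L$, and let $R=U\vee0$ and $C=(U+W)\wedge\tau$, where $W$ is a fixed length of follow-up and $U$ is uniform on $(-W,\tau)$. Then $\kappa$ is constant. By \eqref{eq:gain}, AJ and the completed GZS estimator have the same asymptotic variance $G(t)\{1-G(t)\}/\kappa$ for every disease.

Relinking does bring a gain here. We have $\rho(du)=du/W$. Let the probability $\eta$ of being a case tend to zero, with the laws of cases and of non-cases held fixed, and take $b=0$ and $G(t)>0$. Then $\mu_t$ is $O(\eta)$ in supremum and in variation, so
$m_t(u)=\kappa^{-1}L(T_1)I(T_1\le u\wedge t)+O(\eta)$ and
$$
P\{e_t(R)^2\}=\frac1\kappa\,\E\Big\{\xi_t\int_{T_1}^{T_2}e^{-2(u-T_1)/W}\frac{du}{W}\Big\}+O(\eta^2).
$$
Therefore
$$
\frac{\tilde v_0(t)}{v_0(t)}\longrightarrow\frac12+\frac12\,\E\big\{e^{-2(T_2-T_1)/W}\mid T_1\le t\big\}.
$$
For exponential survival after diagnosis with mean $\theta$, and large $\tau$, the limit is $(W+\theta)/(W+2\theta)$. With $W=13$ years it equals $0.86$, $0.73$ and $0.59$ for $\theta=2.5$, $7.5$ and $30$ years. The gain is greatest for diseases with long survival.

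\medskip\noindent{\it A design simulated by GZS.}
Let the entry age be uniform on $[40,69]$ and let the length of follow-up be independently uniform on $[11,15]$. Take $\tau=80$ and a landmark just above 40. Up to a constant factor, $\kappa$ rises to 13 at age 55, stays there until 69, and falls to 2 at age 80. By Theorem~\ref{th:piv}, the worst-case variance ratio of the completed GZS estimator to AJ is $6.5$, whereas $\widetilde G_{69}$ is never less efficient than either.

\medskip\noindent{\it The estimator of Zucker and Gorfine.}
This estimator divides the contribution of each case by an estimated inclusion factor, which involves the survival function given the onset age. The following example shows that doing so can cost more than the prevalent cases bring. The example has a single onset age, so the kernel plays no role; their asymptotic theorem assumes a continuous onset age.

Half of the population is diagnosed at age 1. A case dies at a continuously distributed age in $(1,2)$ with probability $1-p$. Everyone else lives to $\tau=4$, and nobody is censored. A fraction $\lambda$ of the sample enters at age 0 and the rest enter uniformly on $(2,3)$. Let $n_0,n_1$ be the sizes of the two groups and $K_0,K_1$ their numbers of cases. Formulas (8)--(10) of \citet{ZG26} give, up to $O_p(1/n)$,
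$$
\widehat G^{ZG}(1)=\frac{K_0+K_1}{n_0+n_1\hat p/\hat s}.
$$
Here $\hat p$ and $\hat s$ are the proportions alive at age 2 among the cases and among all members of the first group.

Apply the delta method and let $\lambda\to0$. The asymptotic variance of $\widehat G^{ZG}(1)$ divided by $v_0(1)=1/(4\lambda)$ tends to the variance of the influence function of $\log(\hat s/\hat p)$ in the first group. Up to centering, that function takes the values $2/(1+p)$, $2/(1+p)+2-2/p$ and $2$, with probabilities $1/2$, $p/2$ and $(1-p)/2$. The limiting variance ratios to AJ are thus
$$
1+\frac2p-\frac6{1+p}\quad\text{for }\widehat G^{ZG},\qquad\qquad
\frac{1-p}{1+p}\quad\text{for }\widetilde G_0,
$$
the second by \eqref{eq:gain}. The first ratio exceeds 1 for $p<1/2$ and is unbounded as $p\to0$. We do not claim that $\widetilde G_0$ is more efficient than $\widehat G^{ZG}$ for every disease.

\section{Concluding Remarks}

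The GZS estimator was derived by conditioning on the age at death. Theorem~\ref{th:id} shows that, without censoring, it is also what remains of AJ once the identity of the prevalent cases is forgotten. Under censoring the two constructions differ, and it is the second that keeps the guarantee of never losing to AJ. The proof of Theorem~\ref{th:rb} uses nothing about the form of AJ, so under (Q) any estimator based on incident cases can be treated in the same way.

The results have limits. Finite-sample optimality is proved for $\GRB$ under (Q), and the guarantee for the closed form $\widetilde G_b$ is asymptotic. With censoring, optimality refers to the class $\cQ$, which allows informative loss to follow-up after diagnosis. We do not claim semiparametric efficiency under A.1. Finally, like the other methods that use prevalent cases, ours assumes that an earlier diagnosis does not affect the chance of being recruited.

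\appendix
\section*{Appendix 1: Finite-Sample Proofs}

Label the subjects so that $R_k=r_k$. We begin with the sequential draw. The $n-k$ records assigned before step $k$ all have $V_2>r_k$, so exactly $y_k$ choices remain, whatever was chosen earlier. Each linkage therefore has probability $1/\prod_ky_k$. An unassigned record with $V_2>r_k$ is passed over at step $k$ with probability $1-1/y_k$. This shows that \eqref{eq:w} is the probability that record $i$ receives an entry age below $s$. It also shows that
\begin{equation}\label{eq:p}
p_i=\text{the probability that $\pi(1)=i$ under a uniform linkage.}
\end{equation}

\begin{lemma}\label{le:km}
Let $r_1\le\dots\le r_l$ and $z_k>r_k$, $k=1,\dots,l$. Let $Y(u)=\#\{k:r_k<u\le z_k\}$, and let $\widehat S$ be the Kaplan--Meier estimator that treats all $z_k$ as events. If $\pi$ is uniform among the permutations with $r_k<z_{\pi(k)}$ for all $k$, then $\pi(1)=i$ with probability $\widehat S(z_i-)/Y(z_i)$.
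\end{lemma}

\begin{proof}
By the argument for \eqref{eq:p}, the probability is $\prod_{k\ge2:\,r_k<z_i}(1-1/y_k)$, where now $y_k=k-\#\{j:z_j\le r_k\}$. List the entries and exits one at a time in order of age, putting exits first at ties and tied entries in order of index. The size of the risk set moves from $y_k-1$ to $y_k$ at entry $k$, and falls by one at each exit. Follow it from just after the first entry, where it equals 1, to just before the exits at $z_i$, where it equals $Y(z_i)\ge1$.

If it never reaches zero, the product of the ratios of successive values is $Y(z_i)$. The exits contribute $\widehat S(z_i-)$ to this product and the entries contribute $\prod_{k\ge2:\,r_k<z_i}(1-1/y_k)^{-1}$, which proves the claim. If it reaches zero, then $\widehat S(z_i-)=0$ and the next entry has $y_k=1$, so both expressions vanish.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rb}]
Under (Q), the law of $x=(X_1,\dots,X_n)$ is a constant times $Q^n$ restricted to $D=\{r_k<V_{2k}\text{ for all }k\}$. Let $\nu(x)$ be the number of linkages. For an integrable statistic $f$, let $\bar f$ be its average over linkages, with $\bar f=0$ where $\nu=0$. Both $\nu$ and $\bar f$ are symmetric in the records. Since $Q^n$ is invariant under permutations, every bounded symmetric $g$ satisfies
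$$
\int_D fg\,dQ^n=\frac1{n!}\int\bar f\,\nu g\,dQ^n=\int_D\bar fg\,dQ^n .
$$
Thus $\E(f\mid\cU)=\bar f$, which does not depend on $Q$. This proves sufficiency and the formula for $\GRB$.

For completeness, let $h$ be symmetric with mean zero for all $Q\in\cQ$, so that $\int h\nu\,dQ^n=0$. Fix $Q$ and measurable sets $D_1,\dots,D_n$. For $c_1,\dots,c_n\ge0$, the law proportional to $(1+\sum_jc_jI_{D_j})\,Q$ belongs to $\cQ$. Hence the polynomial
$$
\int h\nu\prod_{i=1}^n\Big\{1+\sum_{j=1}^nc_jI_{D_j}(X_i)\Big\}\,dQ^n
$$
vanishes identically. By symmetry, its coefficient of $c_1\cdots c_n$ is $n!\int_{D_1\times\dots\times D_n}h\nu\,dQ^n$. So $h\nu=0$ almost everywhere under $Q^n$. As $\nu\ge1$ on $D$, we get $h=0$ almost surely, which proves (a).

The $J$ relinked data sets are i.i.d.\ given $\cU$, and each has the law of the original data. Jensen's inequality and the conditional variance formula give (b). If $f$ has the mean of $\GAJ(t)$ throughout $\cQ$, completeness gives $\bar f=\GRB(t)$ almost surely, and Jensen's inequality gives (c).
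\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:id}]
Fix the records and let $\pi$ be a uniform linkage. Let $\mathcal K=\{k:r_k<V_{1,\pi(k)}\}$ index the subjects who are disease-free at entry. By assumption, $1\in\mathcal K$. Condition on $\mathcal K$ and on the values of $\pi$ outside $\mathcal K$. This determines the set $\mathcal H=\pi(\mathcal K)$. Since $V_1\le V_2$, the linkages compatible with the conditioning correspond exactly to the bijections $\mathcal K\to\mathcal H$ with $r_k<V_{1,\pi(k)}$. They are equally likely.

AJ is computed from the pairs $(r_k,V_{1,\pi(k)})$, $k\in\mathcal K$, and none of these is censored before $t$. Apply Lemma~\ref{le:km} to them. For a case $i$ with $V_{1i}\le t$, it shows that the mass which AJ gives to $i$ is the conditional probability that $\pi(1)=i$. This is also true for $i\notin\mathcal H$, when both are zero. Averaging over the conditioning and using \eqref{eq:p} gives (a).

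Without censoring, Lemma~\ref{le:km} applied to the pairs $(R_i,V_{2i})$ gives $p_i=\widehat S_2(V_{2i}-)/Y_2(V_{2i})$, which is (b).

For (c), let $\xi$ be the indicator that the subject with entry age $r_1=0$ has onset by age $t$. Then $\E\xi=G(t)$. By \eqref{eq:p} and parts (a) and (b), $\E(\xi\mid\cU)=\GZS(t)=\GRB(t)$. Now apply Theorem~\ref{th:rb} with the uncensored class $\cQ$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:swap}]
Condition on the windows and fix a pair of subjects. The event that both die at ages lying in both windows is symmetric in the two life histories. On this event their joint law is a constant times the product of two copies of the population law. Each step therefore preserves the law of the data. All the successive AJ estimates have the law of $\GAJ$, and Jensen's inequality completes the proof.
\end{proof}

\section*{Appendix 2: Asymptotic Proofs}

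\subsection*{Preliminaries}

Put $q=L/\kappa$, $g=1/L$ and $\cY(u)=P(R<u\le V_2)=\kappa(u)\Pr(T_2\ge u)$. By A.2 and A.3 these functions are bounded, bounded away from zero and of bounded variation on $(0,\tau]$. The function $g$ is continuous with $dg=-g\,d\rho$, and $P(R\in du)=\cY(u)\rho(du)$ on $(0,\tau)$. On that interval define
$$
B(du)=I(R\in du)-I(R<u\le V_2)\rho(du),
$$
so that $P\int h\,dB=0$ for bounded $h$. Since $\rho$ has no atoms, changing $h$ on a fixed countable set almost surely leaves $\int h\,dB$ unchanged.

In the population, $M_t(s)$ is the conditional expectation of $\xi_t$ when $(\sigma,T_1)$ is revealed on $\{\sigma\le s\}$. It is therefore a bounded martingale. It starts at $G(t)$, is constant after $\sigma\le T_2$, and satisfies
\begin{equation}\label{eq:dM}
dM_t(s)=\{\xi_t-\mu_t(s)\}I(\sigma\in ds)+I(\sigma\ge s)\,d\mu_t(s).
\end{equation}
By A.3 the variation of $\mu_t$ is bounded uniformly in $t$. For bounded non-random $h$,
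$$
\E\int h\,dM_t=0,\qquad \E\Big(\int h\,dM_t\Big)^2=\int h^2\,dA_t,\qquad \E\sum_s h(s)\{\Delta M_t(s)\}^2=\int h\,dA_t .
$$

Let $\cF_K$ be the class of sums of at most $K$ products of at most $K$ factors. Each factor is one of $\delta_1$, $\epsilon$, $I(R<Z)$, or a function of one of $R,V_1,V_2,Z$ with supremum and variation at most $K$. This is a uniformly bounded Donsker class, because functions of uniformly bounded variation form one and the property is preserved by sums and products \citep[Examples 19.11 and 19.20]{vdV98}. We use the following consequence, known as asymptotic equicontinuity.
\begin{enumerate}
\item[(E)] If $f_t\in\cF_K$, the random functions $\hat f_t$ all lie in $\cF_K$ with probability tending to one, and $\sup_tP(\hat f_t-f_t)^2=o_p(1)$, then $\sup_t|(\Pn-P)(\hat f_t-f_t)|=o_p(n^{-1/2})$.
\end{enumerate}
By \eqref{eq:dM},
$\int_{(0,V_2]}h\,dM_t=\epsilon\{\xi_t-\mu_t(Z)\}h(Z)+\int_{(0,Z]}h\,d\mu_t$.
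So this function, and likewise $\int_{(R,V_2]}h\,dM_t$, lies in a fixed $\cF_K$ for all $t$ and all $h$ with a given bound on supremum and variation. We also use that Stieltjes integrals and product integrals are continuous in the supremum norm on sets of uniformly bounded variation \citep{GJ90}.

\begin{lemma}\label{le:err}
If $Y>0$ on $(0,\tau]$, the estimator \eqref{eq:pl} satisfies
$$
\widehat G^\omega(t)-G(t)=\frac1n\sumi\int_{(0,V_{2i}]}\frac{\widehat S(s-)}{Y(s)}\,\omega_i(s)\,dM_{ti}(s).
$$
\end{lemma}

\begin{proof}
Let $\Phi(s)=\int_{(0,s]}\widehat S(u-)N_t(du)/Y(u)+\widehat S(s)\mu_t(s)$. Then $\Phi(0)=G(t)$. Since $Z=\tau$ implies $\epsilon=1$, we have $\widehat S(\tau)=0$ and $\Phi(\tau)=\widehat G^\omega(t)$. The product rule gives
$$
d\Phi(s)=\frac{\widehat S(s-)}{Y(s)}\{N_t(ds)-\mu_t(s)N(ds)+Y(s)\,d\mu_t(s)\}.
$$
Integrate over $(0,\tau]$ and use \eqref{eq:dM}.
\end{proof}

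The next lemma explains why the weights remain valid without (Q).

\begin{lemma}\label{le:bal}
For $0<s\le x\le\tau$,
$$
a^{-1}\E\{I(R<x)I(C\ge s)\,g(x\wedge C)\}=1/q(s).
$$
Consequently $q$ is nondecreasing, and for bounded non-random $h$,
\begin{equation}\label{eq:zero}
P\Big\{g(V_2)\int_{(0,V_2]}h\,dM_t\Big\}=0 .
\end{equation}
\end{lemma}

\begin{proof}
Since $dg=-g\,d\rho$,
\begin{multline*}
I(R<x)I(C\ge s)g(x\wedge C)\\
=I(R<s\le C)g(s)+I(s\le R<x)g(R)-\int_s^xI(R<u\le C)g(u)\rho(du).
\end{multline*}
This is checked separately for $R<s\le C$ and for $s\le R<x$; otherwise both sides are zero. By the definition of $\rho$, the expectations of the last two terms cancel. The first term has expectation $a\kappa(s)g(s)=a/q(s)$. Taking $x=\tau$ shows that $1/q$ is nonincreasing. Finally, condition on $(T_1,T_2)$ and take $x=T_2$. The left side of \eqref{eq:zero} becomes $\E\int(h/q)\,dM_t=0$.
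\end{proof}

\subsection*{Proof of Theorem~\ref{th:as}(a)}

All remainders in this proof are uniform in $t$. For $\widehat G_b$, the Glivenko--Cantelli theorem gives $Y(s)\to\kappa(s)\Pr(\sigma\ge s)$ and $N((0,s])\to\E\{\kappa(\sigma)I(\sigma\le s)\}$ uniformly. Hence $\hat h(s)=\widehat S(s-)/Y(s)$ converges uniformly to $1/\kappa(s)$, and its variation is bounded with probability tending to one. By Lemma~\ref{le:err},
\begin{equation}\label{eq:aj}
\widehat G_b(t)-G(t)=\Pn\int_{(R,V_2]}\hat h\,dM_t .
\end{equation}
For each fixed $h$ we have $P\int_{(R,V_2]}h\,dM_t=\E\int h\kappa\,dM_t=0$. So (E) gives the first expansion.

Next we expand $\widehat L$. Let $\cY_n(u)=\Pn I(R\le u<V_2)$, which converges uniformly on $(0,\tau)$ to $\cY(u+)$. Almost surely $y_k=n\cY_n(r_k)$ for all $r_k>0$. Expanding the logarithm and applying (E), we get, uniformly in $v\in(0,\tau]$,
\begin{equation}\label{eq:L}
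\log\frac{L(v)}{\widehat L(v)}=\Pn\int_{[v,\tau)}\frac{dB}{\cY_n}+O_p(n^{-1})
=\Pn\int_{[v,\tau)}\frac{dB}{\cY}+o_p(n^{-1/2}).
\end{equation}
In particular $\hat g=1/\widehat L$ satisfies $\|\hat g-g\|_\infty=O_p(n^{-1/2})$.

Now use the weights $\hat g(V_{2i})$ in \eqref{eq:pl}. By Lemma~\ref{le:bal}, $Y(s)\to\Pr(\sigma\ge s)/q(s)$ and $N((0,s])\to\E\{I(\sigma\le s)/q(\sigma)\}$ uniformly in probability. Hence $\hat q(s)=\widehat S(s-)/Y(s)$ satisfies $\|\hat q-q\|_\infty=o_p(1)$, and its variation is bounded with probability tending to one. Define the bilinear expression
$$
f_t(h_1,h_2)=h_2(V_2)\int_{(0,V_2]}h_1\,dM_t .
$$
By Lemma~\ref{le:err}, (E) and \eqref{eq:zero},
$$
\widetilde G_b(t)-G(t)=\Pn f_t(\hat q,\hat g)=\Pn f_t(q,g)+Pf_t(\hat q,\hat g)+o_p(n^{-1/2}).
$$
By \eqref{eq:zero} again, $Pf_t(\hat q,g)=0$. Therefore
$$
Pf_t(\hat q,\hat g)=Pf_t(q,\hat g-g)+O(\|\hat q-q\|_\infty\|\hat g-g\|_\infty)
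=\Pn\int\frac{\gamma_t}{\cY}\,dB+o_p(n^{-1/2}),
$$
where the last step uses \eqref{eq:L} and Fubini's theorem, and $\gamma_t(u)=P\{g(V_2)m_t(V_2)I(V_2\le u)\}$.

To evaluate $\gamma_t$, apply \eqref{eq:zero} with $h=qI_{(0,u]}$. This gives $P\{g(V_2)m_t(V_2\wedge u)\}=0$. If $u$ is not an atom of $T_2$ or $C$, Lemma~\ref{le:bal} then yields
$$
\gamma_t(u)=-P\{g(V_2)m_t(u)I(V_2>u)\}=-\frac{\E\{m_t(u)I(T_2>u)\}}{q(u)}=-\cY(u)g(u)\bar m_t(u).
$$
The influence function of $\widetilde G_b(t)$ is thus
\begin{equation}\label{eq:psi}
g(V_2)m_t(V_2)-\int g\,\bar m_t\,dB .
\end{equation}
On the other hand, integration by parts and $m_t(0)=0$ give
$$
\varphi_t=\int_{(R,V_2]}g\,dm_t=g(V_2)m_t(V_2)-\int g\,m_t\,dB .
$$
So \eqref{eq:psi} equals $\varphi_t+\int e_t\,dB$, which is $\psi_t$ because $e_t(0)=0$. The functions $\varphi_t$ and $\psi_t$ have mean zero and lie in a fixed $\cF_K$, and weak convergence follows. \qed

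\subsection*{Proof of Theorem~\ref{th:as}(b)}

We drop the subscript $t$. In the population, $\int_{(R,C]}dM/\kappa$ vanishes on $\{T_2\le R\}$ and equals $\varphi$ otherwise. Given $(R,C)$, it has mean zero and variance $\int_{(R,C]}dA/\kappa^2$. Hence $P\varphi^2=\int dA/\kappa$. Also $\E\{e(u)I(T_2>u)\}=0$ for each $u$. It follows that $\psi$, like $\varphi$, has conditional mean zero given $(R,C)$ under $P$.

Define
$$
\Theta(u)=(gm)(u\wedge T_2)+\int_0^{u\wedge T_2}g\bar m\,d\rho,\qquad
\beta(u)=(g\bar m)(u)+\int_0^ug\bar m\,d\rho .
$$
By \eqref{eq:psi},
\begin{equation}\label{eq:add}
\psi=\Theta(C)-\beta(R),
\end{equation}
and $\Theta(C)=\Theta(V_2)$ is a function of the record. On $\{T_2>u\}$ we have $\Theta(u)=\beta(u)+e(u)$. Under $P$, both $\Theta(C)$ and $\Theta(R)$ therefore have conditional mean $\beta(R)$ given $R$, and
\begin{equation}\label{eq:v1}
P\psi^2=P\Theta(C)^2-P\beta(R)^2=P\{\Theta(C)^2-\Theta(R)^2\}+P\{e(R)^2\}.
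\end{equation}
In the population, $\Theta$ is constant after $T_2$ and independent of $(R,C)$. So the first term on the right equals $\E\int\kappa\,d(\Theta^2)$. Now
$$
d\Theta(u)=\frac{dM(u)}{\kappa(u)}-I(T_2>u)e(u)\rho(du),\qquad
d(\Theta^2)=2\Theta_-\,d\Theta+(\Delta\Theta)^2 ,
$$
which splits $\E\int\kappa\,d(\Theta^2)$ into three parts. The part $2\E\int\Theta_-\,dM$ is zero, because $\Theta(u-)$ is non-random on $\{\sigma\ge u\}$ and $M$ is constant after $\sigma$. The jumps contribute $\int dA/\kappa$. The remaining part is
$$
-2\int\kappa(u)\,\E[\{\beta(u)+e(u)\}e(u)I(T_2>u)]\,\rho(du)
=-2\int\E\{e(u)^2\mid T_2>u\}\cY(u)\rho(du),
$$
which is $-2P\{e(R)^2\}$. Substitution in \eqref{eq:v1} proves \eqref{eq:gain}. The same calculation applies to any finite linear combination of the $\xi_t$, which gives the statement on covariances.

For strictness take $b=0$ and $t<u<\tau$, so that $\mu(u)=0$. The value of $m(u)$ for a case with onset at $s\le t$ exceeds its value for a subject who is alive and disease-free at $u$ by
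$$
q(s)\{1-\mu(s)\}-\int_{(s,u]}q\,d\mu\ \ge\ q(s)>0 .
$$
The inequality follows by parts, since $q$ is nondecreasing, $\mu\ge0$ and $\mu(u)=0$. By A.3, $m(u)$ thus has positive variance given $T_2>u$ whenever $\Pr(T_1\le t,\,T_2>u)>0$. If $P(T_1\le t<R)>0$, such entry ages $u$ have positive probability. \qed

\subsection*{Proof of Theorem~\ref{th:as}(c)}

Take $b=0$ and fix $t$. In this proof $\E$ denotes expectation over the sample. Outside an event of exponentially small probability, $Y$ is bounded below by a fixed positive constant, by the Dvoretzky--Kiefer--Wolfowitz inequality. Then \eqref{eq:aj} bounds $\sqrt n|\GAJ(t)-G(t)|$ by $\sup_{f\in\cF_K}\sqrt n|(\Pn-P)f|$ for a fixed $K$. For a Donsker class this supremum has bounded moments of every order below 2 \citep[Lemma 2.3.11]{VW96}. On the exceptional event we use $0\le\GAJ\le1$. Hence $\sqrt n\{\GAJ(t)-G(t)-\Pn\varphi\}$ is uniformly integrable and tends to zero in $L_1$. So does its conditional expectation given $\cU$.

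Put $\chi=\psi-\varphi=\int e\,dB$. By \eqref{eq:add}, $\Pn\psi$ is a function of $\cU$, and so
$$
\GRB(t)-G(t)=\Pn\psi-\E(\Pn\chi\mid\cU)+o_p(n^{-1/2}).
$$
Let $U_n$ be the average over ordered pairs $i\ne j$ of the bounded kernel
$$
H_{ij}=I(R_j<R_i<V_{2i}\wedge V_{2j})\,\frac{m_i(R_i)-m_j(R_i)}{L(R_i)\cY(R_i)} .
$$
When the indicator is one, exchanging the two records gives another linkage and changes the sign of $H_{ij}$. By the proof of Theorem~\ref{th:rb}, $\E(U_n\mid\cU)=0$. The conditional mean of $H_{ij}$ given subject $i$ is $e_i(R_i)$, and given subject $j$ it is $-\int_{R_j}^{V_{2j}}e_j\,d\rho$. The Hoeffding decomposition therefore gives $\E(U_n-\Pn\chi)^2=O(n^{-2})$. Thus $\E(\Pn\chi\mid\cU)=O_p(n^{-1})$, and comparison with part (a) completes the proof. \qed

\subsection*{Proof of Theorem~\ref{th:piv}}

Put
$$
\Pi_b(u)=\Var\,\xi_t-A_t(u)=\E\{\xi_t-M_t(u)\}^2=\min_c\E\{(\xi_t-c)^2I(\sigma_b>u)\}.
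$$
The event $\{\sigma_b>u\}$ is $\{T_2>u\}$ for $u<b$ and $\{T_1\wedge T_2>u\}$ for $u\ge b$. Hence $\Gamma_t=\Pi_\tau-\Pi_0\ge0$ and $\Pi_b(u)=\Pi_0(u)+\Gamma_t(u)I(u<b)$. Since $\kappa$ is left-continuous, Fubini's theorem gives
$$
v_b(t)=\frac{\Var\,\xi_t}{\kappa(0+)}+\int_{(0,\tau)}\Pi_b(u)\,d\{1/\kappa(u+)\},
$$
which proves (a). Under the hypothesis of (c), the measure $d\{1/\kappa(u+)\}$ is nonpositive on $(0,b)$ and nonnegative on $[b,\tau)$. So (c) follows from (a) and \eqref{eq:gain}.

For (b), note that $\Pi_0/\Var\,\xi_t\le\Pi_\tau/\Var\,\xi_t$ are survival functions of laws on $(0,\tau]$. They can therefore be realized by variables $U\le U'$. Then
$$
\frac{v_\tau(t)}{v_0(t)}=\frac{\E\{1/\kappa(U')\}}{\E\{1/\kappa(U)\}}\le\sup_{u\le u'}\frac{\kappa(u)}{\kappa(u')} .
$$
Conversely, given $u\le u'$, let $(T_1,T_2)$ equal $(u,u')$ or $(\infty,\tau)$ with probability $1/2$ each, and take $t=u$. Then $U=u$ and $U'=u'$, so the ratio is $\kappa(u)/\kappa(u')$. This ratio does not depend on the normalizing constant $a$. \qed

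\subsection*{Proof of the Statements in Section~\ref{sec:ci}}

By Lemma~\ref{le:bal} and the Glivenko--Cantelli theorem, $N_t((0,s])\to\E\{\xi_tI(\sigma\le s)/q(\sigma)\}$ uniformly in $(s,t)$. Combine this with the limits found in the proof of Theorem~\ref{th:as}(a). It follows that the estimators of $q$, $L$, $\rho((0,\cdot\,])$, $\mu_t$, $m_t$ and $\bar m_t$ used in $\hat\psi_t$ are uniformly consistent, with variation bounded uniformly in $t$ with probability tending to one.

Comparison with \eqref{eq:psi} shows that all $\hat\psi_t$ lie in a fixed $\cF_K$ with probability tending to one, and that $\sup_tP(\hat\psi_t-\psi_t)^2=o_p(1)$. The squares of the functions in $\cF_K$ form a Glivenko--Cantelli class, so $s^2$ is uniformly consistent. For a uniformly bounded Donsker class, the Gaussian multiplier process is asymptotically equicontinuous in $L_2(P)$. On mean-zero functions it has, given the data and in probability, the same limit as the empirical process \citep[Theorems 2.9.2 and 2.9.6]{VW96}. The first property allows $\hat\psi_t$ to be replaced by $\psi_t$, and the second gives the stated limit. \qed

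\end{document}
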